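\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\def\NN{\mathbb N}
\def\EE{\mathbb E}
\def\HH{\mathcal H}
\def\LL{\mathscr L}
\def\PP{\mathcal P}
\def\II{\mathcal I}
\def\GG{\mathcal G}
\def\MM{\mathcal M}
\def\cR{\mathcal R}
\def\cD{\mathcal D}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\zz{\mathbf{z}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{The price of adaptation at all confidence levels\\ under general source condition}
\author{Claude}
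\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study vector-valued learning under general source condition when the eigenvalues of the integral operator are of order $n^{-b}$. The optimal error bound in RKHS-norm is attainable if either the index function or the confidence level $1-\eta$ is known. We prove a lower bound showing that it is not attainable when both are unknown. For finite-dimensional outputs this bound is the only obstruction to adaptation: up to a constant, every learning algorithm is dominated by a data-driven spectral cut-off, for all index functions and confidence levels at once. Full adaptation replaces the usual factor $\log(4/\eta)$ by $\log^{(b+1)/2}(4/\eta)$, and this power is sharp. An algorithm which keeps the factor $\log(4/\eta)$, and whose rates approach $m^{-1/2}$ for smooth targets, gains nothing in its exponents from the decay of the eigenvalues.
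\end{abstract}

\section{Introduction}
A learning algorithm receives $m$ random examples and returns an estimate $f_\zz$ of a target function $f_\HH$. An error bound for it involves two further quantities: the smoothness of the target, described by an index function $\phi$, and the confidence $1-\eta$. Bauer et al.\ \cite{Bauer} bounded the error of general regularization schemes without using the eigenvalues of the integral operator $L_K$. For $\phi(t)=t^r$ their rate in RKHS-norm is $m^{-r/(2r+2)}$. Caponnetto and De Vito \cite{Caponnetto} showed that eigenvalues of order $n^{-b}$, $b>1$, lead to faster learning. Rastogi and Sampath \cite[Theorems 3.4, 3.7]{Rastogi} joined the two approaches and obtained
\begin{equation}\label{RS}
\Prob_\zz\left\{\|f_{\zz,\la}-f_\HH\|_\HH\le C\phi(\la)\log\frac4\eta\right\}\ge1-\eta,
\qquad \la=\Psi^{-1}(m^{-1/2}),\quad \Psi(t)=t^{\frac12+\frac1{2b}}\phi(t),
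\end{equation}
for $8\kappa^2\log(4/\eta)\le\sqrt m\la$, together with a lower bound of order $\phi(\la)$. For $\phi(t)=t^r$ the rate is $m^{-br/(2br+b+1)}$. Blanchard and M\"ucke \cite{BM} treated the norms between $\LL^2$ and $\HH$, and Gupta and Sivananthan \cite{Gupta} removed the operator monotonicity assumption on $\phi$. In (\ref{RS}) the parameter $\la$ depends on $\phi$ but not on $\eta$. Parameter choices which do not use $\phi$ are studied in \cite{BMM,CY,DPR,LMP,Muecke}. The balancing rules of M\"ucke \cite{Muecke} and Blanchard et al.\ \cite{BMM} reach the optimal rate in RKHS-norm up to a power of $\log\log m$, but they take $\eta$ as an input. This dependence is pointed out in \cite[Section 5]{Muecke}.

Here we determine how much of (\ref{RS}) survives when the algorithm knows neither $\phi$ nor $\eta$. Let $Q_l(\phi,u)$ be the worst-case accuracy of an algorithm $l$ at the level $u=\log(4/\eta)$, and let $\omega_\phi(u)$ be the order of the best accuracy when both $\phi$ and $u$ are known. For finite-dimensional outputs we prove that every algorithm satisfies
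\begin{equation}\label{main}
Q_l(\phi,3)+Q_l(\phi',u)\ge c\,\omega_\phi(u)\qquad\text{for all index functions }\phi,\phi'\text{ and all }u\ge3.
\end{equation}
Thus the error which is unavoidable for rough targets at high confidence must also be paid either for rough targets at constant confidence, or for arbitrarily smooth targets at high confidence. Conversely, every family of error bounds compatible with (\ref{main}) is attained by one algorithm, up to a constant independent of $m$, $\phi$ and $\eta$ (Theorem \ref{complete}). For $\phi(t)=t^r$ and RKHS-norm this has the following consequences.
\begin{enumerate}[(i)]
\item One algorithm can satisfy the error bound in (\ref{RS}) for all $r\in[r_1,r_2]$ and all $\eta$ if and only if $(b-1)r_2\le(b+1)(r_1+1/b)$.
\item The optimal rates can be attained for all $r>0$ with the factor $\log^\theta(4/\eta)$ if and only if $\theta\ge(b+1)/2$.
\item Suppose one algorithm has the error bounds $C_rm^{-\chi(r)}\log(4/\eta)$ and $\sup_r\chi(r)=1/2$. Then $\chi(r)\le r/(2r+2)$ for every $r$. The improvement of (\ref{RS}) over the exponents of \cite{Bauer} is lost entirely.
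\end{enumerate}

Section 2 fixes the setting and defines the accuracy at a given confidence. In Section 3 we prove the upper rates, then the matching lower rates, and finally the consequences above and their versions for general index functions.

\section{Learning from examples: Setting and assumptions}
Let $X$ be a locally compact second countable Hausdorff space and $Y$ a real separable Hilbert space. The sample $\zz=((x_i,y_i))_{i=1}^m$ is drawn i.i.d.\ from a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$.

\subsection{The hypothesis space and the prior classes}
We work in the framework of \cite{Caponnetto,Rastogi}. The hypothesis space $\HH$ is a separable reproducing kernel Hilbert space of functions $X\to Y$, with $f(x)=K_x^*f$. We assume that $\kappa^2:=\sup_x\Tr(K_x^*K_x)<\infty$ and that $(x,t)\mapsto\langle K_tv,K_xw\rangle_\HH$ is measurable for all $v,w\in Y$. A learning algorithm $l$ is a measurable map $\zz\mapsto f^l_\zz\in\HH$. We write
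$$L_K=\int_XK_xK_x^*\,d\rho_X(x),\qquad L_\xx=S_\xx^*S_\xx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*,\qquad S_\xx^*\yy=\frac1m\sum_{i=1}^mK_{x_i}y_i.$$
Both $L_K$ and $L_\xx$ act on $\HH$ and have norm at most $\kappa^2$. Let $t_1\ge t_2\ge\dots$ be the positive eigenvalues of $L_K$, with orthonormal eigenvectors $e_n\in\HH$. We fix a non-empty family $\MM$ of marginals satisfying
\begin{equation}\label{decay}
\al n^{-b}\le t_n\le\beta n^{-b}\qquad(n\in\NN),
\end{equation}
where $\al,\beta>0$ and $b>1$. The family may consist of all such marginals, or of a single known one.

Let $\II$ be the set of continuous strictly increasing functions $\phi:[0,\kappa^2]\to[0,1]$ with $\phi(0)=0$. Fix $M,\Sigma,R>0$. For $\phi\in\II$, the class $\PP_{\phi,b}$ consists of the measures $\rho$ with the following properties.
\begin{enumerate}[(i)]
\item $\rho_X\in\MM$ and $\int\|y\|_Y^2\,d\rho<\infty$.
\item The risk $\int\|f(x)-y\|_Y^2\,d\rho$ has a minimizer in $\HH$, and the minimizer $f_\HH$ of least norm belongs to $\Omega_{\phi,R}=\{\phi(L_K)g:\|g\|_\HH\le R\}$.
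\item For almost all $x$,
\begin{equation}\label{noise}
\int_Y\left(e^{\|y-f_\HH(x)\|_Y/M}-\frac{\|y-f_\HH(x)\|_Y}M-1\right)d\rho(y|x)\le\frac{\Sigma^2}{2M^2}.
\end{equation}
\end{enumerate}
The normalization $\phi\le1$ means that all targets lie in the ball of radius $R$. No operator monotonicity or growth condition is imposed on $\phi$. The subclass with $f_\HH=0$ is denoted by $\PP_{0,b}$. It is contained in every $\PP_{\phi,b}$.

The error is measured by
$$\|f\|_s=\|L_K^sf\|_\HH,\qquad 0\le s\le\tfrac12,\qquad\text{and we put }q=b(1-2s).$$
So $s=0$, $q=b$ is the RKHS-norm and $s=\frac12$, $q=0$ is the $\LL^2$-norm. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\kappa,M,\Sigma,R,\al,\beta,b$. They may also depend on $\dim Y$ in the statements which assume it to be finite.

\subsection{Accuracy at a given confidence}
The following is an inverse form of the accuracy confidence function of DeVore et al.\ \cite{DeVore}, taken for a single algorithm.

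\begin{defi}
For $u\ge3$, let $Q_l(\phi,u)$ be the smallest $\eps\in[0,\infty]$ such that
$$\Prob_\zz\{\|f^l_\zz-f_\HH\|_s>\eps\}\le4e^{-u}\qquad\text{for all }\rho\in\PP_{\phi,b}.$$
The quantity $Q_l(0,u)$ is defined in the same way with $\PP_{0,b}$.
\end{defi}

Thus $u=\log(4/\eta)$, and $u=3$ corresponds to a confidence slightly above $4/5$. Both quantities are nondecreasing in $u$, and $Q_l(0,u)\le Q_l(\phi,u)$.

Let $\bar t_n$ be the supremum of $t_n$ over $\MM$. This sequence is nonincreasing and satisfies (\ref{decay}). For $\phi\in\II$ and $u>0$ we set $a_n=\phi(\bar t_n)$ and
$$\cR_\phi=\max_{n\ge1}n^{-bs}\min\left\{a_n,\sqrt{\frac{n^{b+1}}m}\right\},\qquad
\cD_\phi(u)=\max_{n\ge1}n^{-bs}\min\left\{a_n,\sqrt{\frac{n^bu}m}\right\},$$
$$\omega_\phi(u)=\cR_\phi+\cD_\phi(u).$$
The function $\cD_\phi$ plays the role of the modulus of continuity of Donoho and Liu \cite{DL}. The next lemma relates these quantities to the familiar rates.

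\begin{lemma}\label{cross}
Let $\frac12\le p\le1$, $0<\la\le\al$ and $A=\la^p\phi(\la)$. Then
$\max_nn^{-bs}\min\{a_n,An^{bp}\}\asymp\la^s\phi(\la)$.
\end{lemma}
\begin{proof}
The $n$-th term is comparable to $\min\{t^s\phi(t),At^{s-p}\}$ at $t=\bar t_n$. The first entry increases with $t$, the second does not, and both equal $\la^s\phi(\la)$ at $t=\la$. This gives the upper bound. For the lower bound take $n=\lfloor(\al/\la)^{1/b}\rfloor$, for which $\la\le\bar t_n\le2^b\beta\la/\al$.
\end{proof}

Let $\Psi$ be as in (\ref{RS}) and $\psi(t)=\sqrt t\,\phi(t)$. For $m^{-1/2}\le\Psi(\al)$ we define
\begin{equation}\label{rate}
\la_\phi=\Psi^{-1}(m^{-1/2}),\qquad n_\phi=\la_\phi^{-1/b},\qquad
\eps_\phi=\la_\phi^s\phi(\la_\phi)=\sqrt{n_\phi^{q+1}/m}.
\end{equation}
For $s=0$ and $s=\frac12$, $\eps_\phi$ is the minimax rate of \cite{Rastogi}. Note that $\psi(\la_\phi)=\sqrt{n_\phi/m}$. Lemma \ref{cross} gives
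\begin{equation}\label{eval}
\cR_\phi\asymp\eps_\phi,\qquad\text{and}\qquad
\cD_\phi(u)\asymp\mu^s\phi(\mu)\quad\text{if }\psi(\mu)=\sqrt{u/m},\ \mu\le\al.
\end{equation}

For H\"older's source condition we use $\phi_r(t)=(t/\kappa^2)^r$ and $D_r=2br+b+1$. Here $a_n\asymp n^{-br}$, so the maximum in Lemma \ref{cross} is of order $\min\{1,A\}^{(r+s)/(r+p)}$ for every $A>0$. Hence, for all $m$ and $u$,
\begin{equation}\label{holder}
\cR_{\phi_r}\asymp m^{-\chi_*(r)},\qquad
\cD_{\phi_r}(u)\asymp\min\left\{1,\frac um\right\}^{\frac{r+s}{2r+1}},\qquad
\chi_*(r):=\frac{b(r+s)}{D_r}=\frac12-\frac{q+1}{2D_r}.
\end{equation}
Also $n_{\phi_r}\asymp m^{1/D_r}$. These constants depend in addition on an upper bound for $r$.

\section{Convergence analysis}
We first construct a family of algorithms $l_\zeta$, indexed by a nondecreasing function $\zeta$ which prescribes the accuracy at the zero target. We then show that no learning algorithm improves on this family.

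\subsection{Upper rates at a prescribed confidence}
We need deviation bounds in which $\log(1/\eta)$ is added to the effective dimension and does not multiply it. The following inequality is of Talagrand's type \cite{Talagrand}. We prove it by smoothing the norm, in the spirit of Pinelis \cite{Pinelis}.

\begin{prop}\label{conc}
Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d.\ centered random variables in a real separable Hilbert space. Suppose $B,S,\sigma>0$ satisfy
$$\EE\big[\|\xi\|^2e^{\|\xi\|/B}\big]\le S^2,\qquad
\EE\big[\langle h,\xi\rangle^2e^{\|\xi\|/B}\big]\le\sigma^2\quad\text{for all }\|h\|\le1.$$
Then for $w>0$, with probability at least $1-e^{-w}$,
$$\Big\|\frac1m\sum_{i=1}^m\xi_i\Big\|\le\frac{3S}{\sqrt m}+2\sigma\sqrt{\frac wm}+\frac{2Bw}m.$$
\end{prop}
\begin{proof}
Put $a=S\sqrt m$ and $g(x)=(a^2+\|x\|^2)^{1/2}$. For fixed $x$ let $h=x/g(x)$ and $\Delta=g(x+\xi)-g(x)$. The function $g$ is convex and $1$-Lipschitz, its gradient at $x$ is $h$, and its Hessian is at most $1/a$. Therefore
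$$0\le\Delta-\langle h,\xi\rangle\le\min\left\{\frac{\|\xi\|^2}{2a},\,2\|\xi\|\right\}.$$
It follows that $\EE\Delta\le S^2/(2a)$ and $\Delta^2\le2\langle h,\xi\rangle^2+2\|\xi\|^3/a$. Let $0<\tau\le1/(2B)$. Using $e^t\le1+t+\frac12t^2e^{|t|}$, $|\Delta|\le\|\xi\|$ and $\tau\|\xi\|\le e^{\tau\|\xi\|}$, we get
$$\EE e^{\tau\Delta}\le1+\frac{\tau S^2}{2a}+\tau^2\sigma^2+\frac{\tau S^2}a.$$
Conditioning on the successive partial sums gives
$$\EE\exp\Big(\tau g\Big(\sum_i\xi_i\Big)\Big)\le\exp\left(\tfrac52\tau S\sqrt m+m\tau^2\sigma^2\right).$$
By Markov's inequality, $\|\sum_i\xi_i\|\le\frac52S\sqrt m+m\tau\sigma^2+w/\tau$ with probability at least $1-e^{-w}$. Choose $1/\tau=2B+\sigma\sqrt{m/w}$.
\end{proof}

We use the grid $\la_0=2\kappa^2$, $\la_n=\frac\al2n^{-b}$ $(n\ge1)$. It is decreasing, and $\la_n\le C(n+1)^{-b}$ for $n\ge0$. For integers $n\ge0$ and $v\ge3$ let
$$V(n,v)=\sqrt{n^b(n+v)/m}.$$
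The effect of random sampling is described by
\begin{align*}
I_1(n)&=\la_n^{-1/2}\|(L_K+\la_nI)^{-1/2}(S_\xx^*\yy-L_\xx f_\HH)\|_\HH,\\
I_2(n)&=\|(L_K+\la_nI)^{-1/2}(L_\xx-L_K)(L_K+\la_nI)^{-1/2}\|_{\mathcal L(\HH)}.
\end{align*}

\begin{prop}\label{events}
There is a constant $C_1\ge1$ with the following property. Put $c_0=1/(2C_1)$ and $N_v=\max\{n\ge0:V(n,v)\le c_0\}$, and let $G_v$ be the event
$$\max\{I_1(n),I_2(n)\}\le C_1V(n,v)\qquad\text{for all }1\le n\le N_v.$$
Then $G_v\subset G_w$ for $v\le w$, and $\Prob_\zz(G_{\lfloor u\rfloor})\ge1-4e^{-u}$ for all $u\ge3$, $\phi\in\II$ and $\rho\in\PP_{\phi,b}$.
\end{prop}
\begin{proof}
Let $n\ge1$, $\la=\la_n$ and $U_x=(L_K+\la I)^{-1/2}K_x$. Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Then $\|U_x\|_2^2\le\kappa^2/\la$ and $\EE U_xU_x^*\le I$. The effective dimension satisfies
$$\mathcal N(\la)=\EE\|U_x\|_2^2=\sum_j\frac{t_j}{t_j+\la}\le n+\frac1\la\sum_{j>n}t_j\le Cn.$$

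For $I_1(n)$ take $\xi=U_x\epsilon$ with $\epsilon=y-f_\HH(x)$. It is centered because $f_\HH$ minimizes the risk over $\HH$. Comparison of power series gives $\frac12t^2e^{t/3}\le e^t-t-1$ for $t\ge0$. So (\ref{noise}) implies
$$\EE\big[\|\epsilon\|_Y^2e^{\|\epsilon\|_Y/(3M)}\,\big|\,x\big]\le\Sigma^2.$$
Hence Proposition \ref{conc} applies with $B=3\kappa M/\sqrt\la$, $S^2=\Sigma^2\mathcal N(\la)$ and $\sigma=\Sigma$.

For $I_2(n)$ take $\xi=U_xU_x^*-\EE U_xU_x^*$ in the space of Hilbert--Schmidt operators. If $\|A\|_2\le1$, then
$$\EE\langle A,U_xU_x^*\rangle^2\le\EE\big[\|U_x\|_2^2\,\|AU_x\|_2^2\big]\le\kappa^2/\la.$$
Moreover $\|\xi\|_2\le2\kappa^2/\la$ and $\EE\|\xi\|_2^2\le\kappa^2\mathcal N(\la)/\la$. So Proposition \ref{conc} applies with $B=2\kappa^2/\la$, $S^2=3\kappa^2\mathcal N(\la)/\la$ and $\sigma^2=3\kappa^2/\la$.

Take $w=n+v$ in both cases. Each of $I_1(n)$, $I_2(n)$ is at most $C(V(n,v)+V(n,v)^2)$ outside an event of probability $e^{-n-v}$. Put $C_1=\max\{1,2C\}$. Summing over $n\le N_v$, the complement of $G_v$ has probability at most $2e^{-v}/(e-1)$. For $v=\lfloor u\rfloor$ this is less than $4e^{-u}$. The inclusion holds because $V(n,v)$ increases with $v$ and $N_v$ does not.
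\end{proof}

We now consider the spectral cut-off estimators and the empirical norms
$$f_n=g_{\la_n}(L_\xx)S_\xx^*\yy,\qquad g_\la(t)=t^{-1}\mathbf 1_{[\la,\infty)}(t),\qquad
|h|_n=\|(L_\xx+\la_nI)^{1/2}h\|_\HH.$$
Note that $f_0=0$ and that $|h|_n$ is nonincreasing in $n$. To allow arbitrary index functions we compare spectral projections, by a relative form of the argument of Davis and Kahan \cite{DK}.

\begin{prop}\label{cutoff}
Let $\rho\in\PP_{\phi,b}$. On $G_v$, for $0\le n\le N_v$, we have $L_K+\la_nI\le2(L_\xx+\la_nI)$ and
$$|f_n-f_\HH|_n\le C\sqrt{\la_n}\,\big(a_{n+1}+V(n,v)\big).$$
\end{prop}
\begin{proof}
For $n=0$ both claims follow from $\|L_K\|,\|L_\xx\|\le\la_0$ and $\|f_\HH\|_\HH\le Ra_1$. Let $n\ge1$ and $\la=\la_n$. The operator inequality follows from $I_2(n)\le\frac12$. With $\widehat P=\mathbf 1_{[0,\la)}(L_\xx)$ we have
$$f_n-f_\HH=g_\la(L_\xx)(S_\xx^*\yy-L_\xx f_\HH)-\widehat Pf_\HH.$$
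Since $(t+\la)g_\la(t)\le2$, it follows that
\begin{equation}\label{split}
|f_n-f_\HH|_n\le2\sqrt{2\la}\,I_1(n)+\sqrt{2\la}\,\|\widehat Pf_\HH\|_\HH.
\end{equation}

Let $P$ be the projection onto the span of $e_1,\dots,e_n$, and let $L^+=\sum_{j\le n}t_j^{-1}e_j\otimes e_j$. Then $P=L_KL^+$, and so
$$\widehat PP=(L_\xx\widehat P)(\widehat PP)L^++\widehat P(L_K-L_\xx)L^+.$$
We have $\|L_\xx\widehat P\|\le\la$, and the operator inequality gives $\|\widehat P(L_K+\la I)^{1/2}\|\le2\sqrt\la$. Since $t_n\ge2\la$, we also have $\|L^+\|\le1/(2\la)$ and $\|(L_K+\la I)^{1/2}L^+\|\le1/\sqrt\la$. Therefore
$$\|\widehat PP\|\le\tfrac12\|\widehat PP\|+2I_2(n),$$
that is, $\|\widehat PP\|\le4I_2(n)$. The source condition gives $\|f_\HH\|_\HH\le R$ and $\|(I-P)f_\HH\|_\HH\le Ra_{n+1}$. Thus $\|\widehat Pf_\HH\|_\HH\le Ra_{n+1}+4RI_2(n)$, and (\ref{split}) proves the claim.
\end{proof}

Let $k(v)$ be the smallest $k\ge0$ with $c_0a_{k+1}<V(k+1,v)$. If $k=k(v)\ge1$, then $V(k,v)\le c_0a_k\le c_0$. Hence $k(v)\le N_v$ in all cases. For $j\ge k(v)$ we have $a_{j+1}<V(j+1,v)/c_0$. So Proposition \ref{cutoff} gives a constant $C_2$, independent of $\phi$ and $\rho$, such that on $G_v$
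\begin{equation}\label{beyond}
|f_j-f_\HH|_j\le C_2\sqrt{(j+v)/m}\qquad\text{for }k(v)\le j\le N_v.
\end{equation}

The index $k(v)$ depends on $\phi$. We imitate it by Lepskii's principle \cite{Lepskii}, in the form with varying norms due to Blanchard et al.\ \cite{BMM}. Let $\hat n(v)$ be the smallest $j\in\{0,\dots,N_v\}$ such that
$$|f_j-f_n|_n\le2C_2\sqrt{(n+v)/m}\qquad\text{for all }j<n\le N_v,$$
and put $h_v=f_{\hat n(v)}$. As an observable substitute for $\|\cdot\|_s$ we use
$$\|h\|_{(w)}=\|L_\xx^sh\|_\HH+\la_{N_w}^s\|h\|_\HH,$$
which is $2\|h\|_\HH$ when $s=0$.

\begin{prop}\label{level}
There is a constant $C_3$ such that for all $\phi\in\II$, $\rho\in\PP_{\phi,b}$ and integers $3\le v\le w$, on $G_v$,
$$\|h_v-f_\HH\|_{(w)}\le C_3\,\omega_\phi(w),\qquad\text{and}\qquad\|h\|_s\le\sqrt2\,\|h\|_{(w)}\quad\text{for all }h\in\HH.$$
\end{prop}
\begin{proof}
Write $k=k(v)$ and $W_v=\max\{a_{k+1},V(k,v)\}$. By (\ref{beyond}) the index $k$ passes the test, so $\hat n(v)\le k$. If $\hat n(v)<k$, the test with $n=k$ gives $|h_v-f_k|_k\le C\sqrt{\la_k}V(k,v)$. In either case Proposition \ref{cutoff} yields $|h_v-f_\HH|_k\le C\sqrt{\la_k}W_v$. Since $t^{2s}\le\la^{2s-1}(t+\la)$, we obtain
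\begin{equation}\label{two}
\|L_\xx^s(h_v-f_\HH)\|_\HH\le C\la_{k(v)}^sW_v,\qquad\|h_v-f_\HH\|_\HH\le CW_v.
\end{equation}

By the definition of $k$, there is a positive $n\in\{k,k+1\}$ with $c_0W_v\le\min\{a_n,V(n,v)\}$. We have $\la_k\le Cn^{-b}$ and $V(n,v)\le\sqrt{n^{b+1}/m}+\sqrt{n^bv/m}$. Therefore
$$\la_{k(v)}^sW_v\le C\omega_\phi(v),$$
and the same holds with $w$ in place of $v$. Moreover $c_0W_v\le\min\{a_n,V(n,w)\}\le W_w$, as one sees by distinguishing $n\le k(w)$ from $n>k(w)$. Since $\la_{N_w}\le\la_{k(w)}$, (\ref{two}) gives
$$\|h_v-f_\HH\|_{(w)}\le C\la_{k(v)}^sW_v+C\la_{k(w)}^sW_w\le C_3\,\omega_\phi(w).$$

For the second claim, Proposition \ref{cutoff} gives $L_K\le2(L_\xx+\la_{N_w}I)$ on $G_w\supset G_v$. Apply the operator monotone function $t^{2s}$ and use $(t+\la)^{2s}\le t^{2s}+\la^{2s}$.
\end{proof}

\subsection{Upper rates at all confidence levels}
Let $\zeta:[3,\infty)\to[0,\infty]$ be nondecreasing. We select the confidence level from the data. Let $\hat v$ be the smallest integer $v\ge3$ such that
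\begin{equation}\label{rule}
\|h_v-h_w\|_{(w)}\le4C_3\,\zeta(w)\qquad\text{for all integers }w>v.
\end{equation}
For $v\ge m$ we have $N_v=0$ and $h_v=0$. So $\hat v\le\max\{3,m\}$, and only finitely many comparisons are needed. The algorithm $l_\zeta$ returns $h_{\hat v}$. It is a spectral cut-off whose parameter depends on the data, on $\zeta$, on $s$ and on the fixed constants $\kappa,M,\Sigma,R,\al,\beta,b$. It uses none of $\phi$, $\eta$ and $\rho_X$.

\begin{thm}\label{upper}
For every nondecreasing $\zeta$, all $m\in\NN$, $\phi\in\II$ and $u\ge3$,
$$Q_{l_\zeta}(\phi,u)\le C\big\{\zeta(u)+\cR_\phi+\Gamma_\zeta(\phi)\big\},\qquad\text{where}\quad
\Gamma_\zeta(\phi)=\sup_{v\ge3}\big(\cD_\phi(v)-\zeta(v)\big)_+.$$
\end{thm}
\begin{proof}
Put $T=\cR_\phi+\Gamma_\zeta(\phi)$, so that $\omega_\phi(w)\le\zeta(w)+T$ for all $w\ge3$. Let $v_0=\lfloor u\rfloor$. We work on $G_{v_0}$, which has probability at least $1-4e^{-u}$ and is contained in $G_v$ for $v\ge v_0$. By Proposition \ref{level},
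\begin{equation}\label{all}
\|h_v-f_\HH\|_{(w)}\le C_3(\zeta(w)+T)\qquad\text{whenever }v_0\le v\le w.
\end{equation}

{\bf Case 1: $\hat v\le v_0$.} By (\ref{rule}) and (\ref{all}),
$$\|h_{\hat v}-f_\HH\|_{(v_0)}\le4C_3\zeta(v_0)+C_3(\zeta(v_0)+T)\le5C_3\zeta(u)+C_3T.$$

{\bf Case 2: $\hat v>v_0$.} The index $v=\hat v-1\ge v_0$ fails (\ref{rule}). So for some $w\ge\hat v$,
$$4C_3\zeta(w)<\|h_v-h_w\|_{(w)}\le2C_3(\zeta(w)+T).$$
Hence $\zeta(\hat v)\le\zeta(w)<T$, and (\ref{all}) gives $\|h_{\hat v}-f_\HH\|_{(\hat v)}\le2C_3T$.

In both cases the second claim of Proposition \ref{level} completes the proof.
\end{proof}

Three choices of $\zeta$ correspond to what the algorithm is allowed to know.

\begin{corollary}\label{three}
\begin{enumerate}[(i)]
\item For each $\phi\in\II$, one algorithm satisfies $Q_l(\phi,u)\le C\omega_\phi(u)$ for all $u\ge3$.
\item For each $u\ge3$, one algorithm satisfies $Q_l(\phi,u)\le C\omega_\phi(u)$ for all $\phi\in\II$.
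\item One algorithm satisfies $Q_l(\phi,u)\le C\big(\cR_\phi+\sqrt{u^{q+1}/m}\big)$ for all $\phi\in\II$ and $u\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) take $\zeta=\cD_\phi$. For (ii) take $\zeta=0$ on $[3,u]$ and $\zeta=\infty$ on $(u,\infty)$. For (iii) take $\zeta(v)=\sqrt{v^{q+1}/m}$. The $n$-th term of $\cD_\phi(v)$ is at most $\zeta(v)$ if $n\le v$, and at most the $n$-th term of $\cR_\phi$ if $n>v$. So $\Gamma_\zeta(\phi)\le\cR_\phi$.
\end{proof}

\begin{rem}
In $\LL^2$-norm we have $q=0$ and $\cD_\phi(u)\ge\min\{a_1,\sqrt{u/m}\}$. Then (iii) is as good as (i) and (ii) for $u\le ma_1^2$. In every norm, integration of (iii) gives the rate $\eps_\phi$ for each fixed moment of the error. This agrees with the fact that adaptation in mean square is free for mildly ill-posed problems in white noise \cite{CT}. The price found below is therefore visible only in the stronger norms, and only in the tails.
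\end{rem}

\subsection{Lower rates for arbitrary learning algorithms}
The next theorem links the behavior of an algorithm at the zero target, at high confidence, to its behavior on $\PP_{\phi,b}$ at constant confidence. The space $Y$ may be infinite-dimensional.

\begin{thm}\label{lower}
There is a constant $c_1\in(0,1]$ such that for every learning algorithm $l$, all $m\in\NN$, $\phi\in\II$ and $u\ge3$,
$$Q_l(0,u)+Q_l(\phi,3)\ge c_1\cD_\phi(u).$$
\end{thm}
\begin{proof}
Fix $n\ge1$. By continuity of $\phi$ there is a marginal $\nu\in\MM$ with $\phi(t_n)\ge a_n/2$. Let $\iota(x)=e_n(x)/\|e_n(x)\|_Y$ where $e_n(x)\ne0$, and let $\iota(x)$ be a fixed unit vector of $Y$ elsewhere. Let $g$ be a standard normal variable independent of $x\sim\nu$. By dominated convergence there is $\sigma=\sigma(M,\Sigma)>0$ such that the noise $\sigma g\,\iota(x)$ satisfies (\ref{noise}). Put
$$f=\tau e_n,\qquad\tau=\min\left\{\frac{Ra_n}2,\ \frac{\sigma}{2\sqrt\beta}\sqrt{\frac{n^bu}m}\right\}.$$
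Let $\rho_0$ and $\rho_1$ be the laws of $(x,\sigma g\,\iota(x))$ and $(x,f(x)+\sigma g\,\iota(x))$. Then $\rho_0\in\PP_{0,b}$, and $\rho_1\in\PP_{\phi,b}$ has the target $f$. Since $f(x)$ is a multiple of $\iota(x)$, the Kullback--Leibler information is
\begin{equation}\label{KL}
\mathcal K(\rho_1^m,\rho_0^m)=\frac{m\tau^2t_n}{2\sigma^2}\le\frac u8.
\end{equation}

Suppose that $Q_l(0,u)+Q_l(\phi,3)<\|f\|_s$, and consider $A=\{\zz:\|f^l_\zz\|_s>Q_l(0,u)\}$. By definition, $p_0:=\rho_0^m(A)\le4e^{-u}$. By the triangle inequality, $A$ contains the event $\|f^l_\zz-f\|_s\le Q_l(\phi,3)$. So $p_1:=\rho_1^m(A)\ge4/5$. The data processing inequality gives, for $u\ge3$,
\begin{align*}
\mathcal K(\rho_1^m,\rho_0^m)&\ge p_1\log\frac{p_1}{p_0}+(1-p_1)\log\frac{1-p_1}{1-p_0}\\
&\ge p_1\log\frac1{p_0}-\log2\ \ge\ \frac45(u-\log4)-\log2\ \ge\ \frac u6.
\end{align*}
This contradicts (\ref{KL}). Therefore
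$$Q_l(0,u)+Q_l(\phi,3)\ge\|f\|_s=t_n^s\tau\ge c_1n^{-bs}\min\big\{a_n,\sqrt{n^bu/m}\big\}.$$
It remains to maximize over $n$.
\end{proof}

\begin{rem}
The zero target plays no special role. Let $\MM=\{\nu\}$ and $f_*\in\Omega_{\phi,R/2}$. Add $f_*(x)$ to the outputs and replace $R$ by $R/2$ in the proof. This gives the same inequality with the accuracy at the target $f_*$ in place of $Q_l(0,u)$.
\end{rem}

We also need the usual minimax lower rate, see \cite[Section 3.3]{Rastogi} and \cite{BM}, with a constant that is uniform in $\phi$ and $m$. We derive it by Assouad's method \cite{Tsybakov}.

\begin{prop}\label{assouad}
If $\dim Y<\infty$, then $Q_l(\phi,3)\ge c\,\cR_\phi$ for every algorithm $l$, all $m\in\NN$ and $\phi\in\II$.
\end{prop}
\begin{proof}
Fix $n$ and $\nu$ as in the previous proof. Let $\ell\ge n/2$ be the number of integers $j$ with $n/2<j\le n$. For a vector $\pi$ of signs indexed by these integers put
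$$f_\pi=\frac\tau{\sqrt\ell}\sum_j\pi_je_j\in\Omega_{\phi,R},\qquad
\tau=\min\left\{\frac{Ra_n}2,\ c'\sqrt{\frac{n^{b+1}}m}\right\}.$$
Under $\rho_\pi$ let $x\sim\nu$, and let $y-f_\pi(x)$ be independent normal noise with covariance $\sigma^2I$. We choose $\sigma=\sigma(M,\Sigma,\dim Y)$ so that (\ref{noise}) holds. If $\pi$ and $\pi'$ differ only at $j$, then
$$\mathcal K(\rho_\pi^m,\rho_{\pi'}^m)=\frac{2m\tau^2t_j}{\sigma^2\ell}\le\frac{2^{b+2}\beta c'^2}{\sigma^2}\le\frac18$$
for a suitable $c'$. By Pinsker's inequality their total variation distance is at most $1/4$.

Estimate $\pi_j$ by the sign of $\langle f^l_\zz,e_j\rangle_\HH$, counting $0$ as positive, and let $H$ be the number of wrong signs. Averaged over $\pi$, each sign is wrong with probability at least $3/8$. Hence $\EE H\ge3\ell/8$ under some $\rho_\pi$. Since $H\le\ell$, the event $H\ge\ell/8$ then has probability at least $2/7>4e^{-3}$. On this event $\|f^l_\zz-f_\pi\|_s^2\ge t_n^{2s}\tau^2/8$. So $Q_l(\phi,3)\ge t_n^s\tau/\sqrt8$, and we maximize over $n$.
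\end{proof}

By Corollary \ref{three}, Theorem \ref{lower} and Proposition \ref{assouad}, we have $\inf_lQ_l(\phi,u)\asymp\omega_\phi(u)$ for finite-dimensional $Y$. Our main result describes the error bounds which can hold simultaneously.

\begin{thm}\label{complete}
Let $\dim Y<\infty$ and $m\in\NN$.
\begin{enumerate}[(i)]
\item For every learning algorithm $l$ there is a nondecreasing $\zeta$ such that
$$Q_{l_\zeta}(\phi,u)\le C\,Q_l(\phi,u)\qquad\text{for all }\phi\in\II,\ u\ge3.$$
\item Let $\GG\subset\II$ be non-empty, and let $F:\GG\times[3,\infty)\to[0,\infty]$ be nondecreasing in its second argument. If some algorithm satisfies $Q_l\le F$, then
\begin{equation}\label{crit}
F(\phi,3)+F(\phi',u)\ge c\,\omega_\phi(u)\qquad\text{for all }\phi,\phi'\in\GG,\ u\ge3.
\end{equation}
Conversely, if (\ref{crit}) holds with any constant $c>0$, then some $l_\zeta$ satisfies $Q_{l_\zeta}\le(C/c)F$.
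\end{enumerate}
\end{thm}
\begin{proof}
For the first part of (ii), use $Q_l(0,u)\le Q_l(\phi',u)$ together with Theorem \ref{lower} and Proposition \ref{assouad}.

For the converse put $\zeta(u)=c^{-1}\inf_{\phi'\in\GG}F(\phi',u)$, and let $\phi\in\GG$. Then $\zeta(u)\le F(\phi,u)/c$, and (\ref{crit}) gives $\Gamma_\zeta(\phi)\le F(\phi,3)/c$. Taking $\phi'=\phi$ and $u=3$ in (\ref{crit}) gives $\cR_\phi\le2F(\phi,3)/c$. Theorem \ref{upper} now proves the claim.

Part (i) follows from (ii) with $\GG=\II$ and $F=Q_l$.
\end{proof}

\begin{rem}(Related work)
The change of measure in Theorem \ref{lower} is the classical tool for lower bounds on adaptation; see Lepskii \cite{Lepskii} and Brown and Low \cite{BL}. The closest statement known to us is Theorem 2.1 of Hoffmann et al.\ \cite{HRS}. It bounds from below the expected posterior mass outside a ball whose radius is the adaptive rate, and they match it for Bayesian procedures in $L^2$ and $L^\infty$. Theorem \ref{complete} treats all radii and all source conditions together, and it also covers algorithms which give up the optimal rate in exchange for lighter tails. Estimators designed for different confidence levels were combined by Devroye et al.\ \cite{DLLO} in mean estimation, using valid confidence intervals. In (\ref{rule}) valid radii are not available, since they depend on $\phi$, and $\Gamma_\zeta(\phi)$ is the cost of using radii that are too small. The rules in \cite{BMM,Muecke} also adapt to the effective dimension, which we do not attempt. Our lower bounds hold even when the marginal is known.
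\end{rem}

\subsection{Optimal tails for adaptive algorithms}
From now on an algorithm means a sequence of algorithms, one for each $m$. In this subsection $Y$ may be infinite-dimensional. We first show that attaining the rate $\eps_\phi$ forces a heavy tail at the zero target.

\begin{thm}\label{heavy}
Let $\phi\in\II$ be such that $\phi(t)/t^r$ is nondecreasing for some $r>0$, and let $A>0$. There is $\Lambda\ge1$, depending on $A$, $r$ and the fixed constants, such that for all large $m$
$$Q_l(\phi,3)\le A\eps_\phi\qquad\text{implies}\qquad Q_l(0,\Lambda n_\phi)>\eps_\phi.$$
In that case, for $\tau=\sqrt m\,\eps_\phi$ and some $\rho\in\PP_{0,b}$,
$$\Prob_\zz\big\{\sqrt m\,\|f^l_\zz-f_\HH\|_s>\tau\big\}\ge\exp\big(-\Lambda\tau^{2/(q+1)}\big).$$
\end{thm}
\begin{proof}
Let $u=\Lambda n_\phi$. For large $m$ we have $u\ge3$, and the equation $\psi(\mu)=\sqrt{u/m}=\sqrt\Lambda\,\psi(\la_\phi)$ has a solution $\mu\in[\la_\phi,\al]$. Put $z=\phi(\mu)/\phi(\la_\phi)$. The hypothesis on $\phi$ gives $\mu/\la_\phi\le z^{1/r}$. Hence
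$$\sqrt\Lambda=z\sqrt{\mu/\la_\phi}\le z^{(2r+1)/(2r)}.$$
By Theorem \ref{lower} and (\ref{eval}),
$$Q_l(0,u)\ge c\,\mu^s\phi(\mu)-A\eps_\phi\ge\big(c\Lambda^{r/(2r+1)}-A\big)\eps_\phi.$$
Choose $\Lambda$ so that the bracket exceeds $1$. The last claim follows from the definition of $Q_l(0,u)$ and from $n_\phi=\tau^{2/(q+1)}$.
\end{proof}

\begin{thm}\label{general}
Let $\theta\ge\frac12$, and let $\GG$ be a finite family of index functions as in Theorem \ref{heavy}. The following statements are equivalent.
\begin{enumerate}[(i)]
\item There are an algorithm $l$ and a constant $A$ with $Q_l(\phi,u)\le A\eps_\phi u^\theta$ for all $\phi\in\GG$, $u\ge3$ and large $m$.
\item For all $\phi,\phi'\in\GG$ we have $n_\phi^{q+1-2\theta}=O\big(n_{\phi'}^{q+1}\big)$ as $m\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
By (\ref{rate}), statement (ii) says that $\eps_\phi=O(\eps_{\phi'}n_\phi^\theta)$. If (i) holds, Theorem \ref{heavy} gives
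\begin{equation}\label{pair}
\eps_\phi<Q_l(0,\Lambda n_\phi)\le Q_l(\phi',\Lambda n_\phi)\le A\eps_{\phi'}(\Lambda n_\phi)^\theta.
\end{equation}
Conversely, $\cD_\phi(n_\phi)\asymp\eps_\phi$ by (\ref{eval}), and the definition of $\cD_\phi$ gives
$$\cD_\phi(u)\le\cD_\phi(n_\phi)\max\big\{1,\sqrt{u/n_\phi}\big\}\le C\eps_\phi\big(1+(u/n_\phi)^\theta\big).$$
Take $\zeta(u)=A'u^\theta\min_{\phi'\in\GG}\eps_{\phi'}$. Under (ii), a large constant $A'$ gives $\Gamma_\zeta(\phi)\le C\eps_\phi$ for all $\phi\in\GG$. Then (i) follows from Theorem \ref{upper}.
\end{proof}

\begin{rem}
The obstruction is not confined to exponentially small $\eta$. For $\phi(t)=\exp(-t^{-p})$ we have $n_\phi\asymp(\log m)^{1/(bp)}$, with constants depending on $p$. In RKHS-norm, no algorithm has the bound $A\eps_\phi\log(4/\eta)$ for two exponents with $(b-1)p_2>(b+1)p_1$. By (\ref{pair}) the contradiction arises at $\log(4/\eta)\asymp(\log m)^{1/(bp_1)}$. For $p_1>1/b$ this means $\eta=m^{-o(1)}$.
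\end{rem}

Under H\"older's source condition we can compute the best power of $\log(4/\eta)$ for every range of smoothness.

\begin{corollary}\label{power}
Let $J\subset(0,\infty)$ be non-empty and bounded, with $r_1=\inf J$ and $r_2=\sup J$, and let $\theta\ge0$. There are an algorithm $l$ and constants $C_r$ such that
$$Q_l(\phi_r,u)\le C_r\,m^{-\chi_*(r)}u^\theta\qquad\text{for all }r\in J,\ m\in\NN,\ u\ge3$$
if and only if
$$\theta\ge\theta_*:=\frac{b\,\max\{r_2+s,\ (q+1)(r_2-r_1)\}}{2br_2+b+1}.$$
For $J=(0,\infty)$ the same statement holds with $\theta_*=(q+1)/2$.
\end{corollary}
\begin{proof}
From (\ref{holder}) we have
\begin{equation}\label{ident}
D_r\big(\chi_*(r')-\chi_*(r)\big)=b(q+1)(r'-r)/D_{r'}.
\end{equation}

Suppose the algorithm exists, and let $r,r'\in J$. As in (\ref{pair}), Theorem \ref{heavy} gives $m^{-\chi_*(r)}=O(m^{-\chi_*(r')+\theta/D_r})$. So $\theta$ is at least the quantity (\ref{ident}). Theorem \ref{lower} with $\phi_{r'}$ and $u=m$ shows that $m^{\theta-\chi_*(r')}$ is bounded away from zero, so $\theta\ge\chi_*(r')$. Letting $r\to r_1$ and $r'\to r_2$ gives $\theta\ge\theta_*$.

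Now let $\theta\ge\theta_*$ and $r\in J$. Consider the inequality
$$(u/m)^{\frac{r+s}{2r+1}}\le m^{-\chi_*(r_2)}u^\theta.$$
At $u=m^{1/D_r}$ its left side is $m^{-\chi_*(r)}$, and it holds by (\ref{ident}). At $u=m$ it holds because $\theta\ge\chi_*(r_2)$. It holds between these points because the logarithms of both sides are affine in $\log u$. By (\ref{holder}) and monotonicity, for all $u$,
$$\cD_{\phi_r}(u)\le A\big(m^{-\chi_*(r)}+m^{-\chi_*(r_2)}u^\theta\big),$$
with $A$ independent of $r\in J$. Theorem \ref{upper} with $\zeta(u)=Am^{-\chi_*(r_2)}u^\theta$ gives the required algorithm.

For $J=(0,\infty)$, necessity follows by letting $r_2\to\infty$, and sufficiency from Corollary \ref{three}(iii).
\end{proof}

\begin{rem}
In RKHS-norm, $\theta_*\le1$ is equivalent to $(b-1)r_2\le(b+1)(r_1+1/b)$. For example, $b=3$ and $J=\{\frac12,2\}$ give $\theta_*=9/8$. On the range $0<r\le1$ covered by Tikhonov regularization, the error bound in (\ref{RS}) can be made adaptive exactly when $b\le1+\sqrt2$. For $J=(0,\infty)$, exponential tails are compatible with adaptation exactly in the norms with $s\ge\frac12-\frac1{2b}$.
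\end{rem}

\begin{rem}
The restriction on $\eta$ which accompanies (\ref{RS}) does not remove the obstruction. For $\phi_r$ it allows $u$ up to the order $m^{1/2-b/D_r}$. Let $s=0$ and $J=\{r_1,r_2\}$. Assume $b/D_{r_1}<1/2$, so that $u=3$ is allowed for $r_1$ when $m$ is large. If $\theta_*>1$, then $(b-1)D_{r_2}>(b+1)D_{r_1}$, and hence
$$\frac1{D_{r_1}}+\frac b{D_{r_2}}<\frac{b^2+1}{(b+1)D_{r_1}}<\frac b{D_{r_1}}<\frac12.$$
So the level $u\asymp m^{1/D_{r_1}}$ used in (\ref{pair}) is allowed for $r_2$.
\end{rem}

\subsection{Optimal rates under exponential tail inequalities}
Finally we keep the factor $\log(4/\eta)$ and ask which rates remain possible in RKHS-norm. Let $s=0$. For $\delta>0$ put
$$B_\phi(\delta)=\max_{n\ge1}\min\left\{a_n,\frac{n^b}{m\delta}\right\}.$$
By Lemma \ref{cross}, $B_\phi(\delta)\asymp\phi(\la)$ if $\la\phi(\la)=1/(m\delta)$ and $\la\le\al$. For $\delta=m^{-1/2}$ this is the rate which Bauer et al.\ \cite{Bauer} obtain with no assumption on the eigenvalues.

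\begin{thm}\label{expo}
Let $s=0$, $m\in\NN$ and $\delta>0$.
\begin{enumerate}[(i)]
\item If $Q_l(0,u)\le\delta u$ for all $u\ge3$, then $3\delta+Q_l(\phi,3)\ge\frac14c_1^2B_\phi(\delta)$ for all $\phi\in\II$.
\item For $\zeta(u)=\delta u$ we have $Q_{l_\zeta}(\phi,u)\le C\{\delta u+\cR_\phi+B_\phi(\delta)\}$ for all $\phi\in\II$ and $u\ge3$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Write $B=B_\phi(\delta)$ and $u=c_1^2B/(4\delta)$. If $u<3$ the claim is immediate. Otherwise let $n$ attain the maximum defining $B$. Then $a_n\ge B$ and
$$\sqrt{n^bu/m}\ge\sqrt{B\delta u}=c_1B/2.$$
So $\cD_\phi(u)\ge c_1B/2$, and Theorem \ref{lower} gives $Q_l(\phi,3)\ge c_1^2B/2-\delta u=c_1^2B/4$.

(ii) Since $\sqrt{n^bv/m}\le\delta v+n^b/(m\delta)$, we have $\Gamma_\zeta(\phi)\le B_\phi(\delta)$. Apply Theorem \ref{upper}.
\end{proof}

This determines all families of exponents which are compatible with exponential tails.

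\begin{corollary}\label{frontier}
Let $s=0$ and $\dim Y<\infty$. Let $J\subset(0,\infty)$ be non-empty, $\chi:J\to(0,\infty)$ and $\bar\chi=\sup_J\chi$. There are an algorithm $l$ and constants $C_r$ such that
$$Q_l(\phi_r,u)\le C_r\,m^{-\chi(r)}u\qquad\text{for all }r\in J,\ m\in\NN,\ u\ge3$$
if and only if
$$\chi(r)\le\min\left\{\frac{br}{2br+b+1},\ \frac{(1-\bar\chi)\,r}{r+1}\right\}\qquad\text{for all }r\in J.$$
\end{corollary}
\begin{proof}
As in (\ref{holder}), $B_{\phi_r}(\delta)\asymp\min\{1,1/(m\delta)\}^{r/(r+1)}$.

Suppose the algorithm exists. Proposition \ref{assouad} gives $\chi(r)\le\chi_*(r)<\frac12$. For $r'\in J$, Theorem \ref{expo}(i) applies with $\delta=C_{r'}m^{-\chi(r')}$. Letting $m\to\infty$ we get
$$\min\{\chi(r'),\chi(r)\}\le\frac{(1-\chi(r'))\,r}{r+1}.$$
Now let $\chi(r')$ tend to $\bar\chi$.

Conversely, take $\delta=m^{-\bar\chi}$ in Theorem \ref{expo}(ii). Each of $\delta$, $\cR_{\phi_r}$ and $B_{\phi_r}(\delta)$ is then $O(m^{-\chi(r)})$.
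\end{proof}

For $\bar\chi=\frac12$ the condition reads $\chi(r)\le r/(2r+2)$, whatever the value of $b$. So among algorithms with exponential tails whose rates approach $m^{-1/2}$ for smooth targets, the exponents of Bauer et al.\ are optimal, even when the marginal and its eigenvalues are known.

\end{document}
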